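\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.4cm,bottom=2cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{A direct multi-block alternating minimization algorithm with fractional inertia: convergence and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

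\noindent\textbf{Abstract.}
The alternating minimization algorithm (AMA) solves linearly constrained separable convex problems with two or three blocks, the first of which is strongly convex. Its direct extension to $m\geq4$ blocks performs a Gauss--Seidel sweep over $p=m-1$ blocks and may diverge. In this paper, we keep the sweep and replace the sum of the residuals in the multiplier by a fractional sum of order $2/p$, which is an inertial step with long memory. If a saddle point exists and the subproblems are solvable, then the objective values, the residuals and the first block converge in arbitrary Hilbert spaces, for a range of penalty parameters independent of $m$. Every higher order, and every finite number of constant inertial terms in the multiplier, can lead to divergence. When the initial level set lies within a bounded distance of the solution set, a restarted version has error $O(N^{-1/2-1/p})$ after $N$ sweeps, given a bound on a multiplier. For a least squares first block, the error is $O(N^{-1-2/p})$. We prove that both rates are optimal among all schemes that combine sweeps in a fixed order with extrapolation common to the swept blocks, even if the coefficients and penalties are chosen adaptively. The results also apply to the direct $p$-block ADMM.

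\section{Introduction}

Decomposition models in signal and image processing often have many components, each with its own regularizer. They lead to the separable convex minimization problem
\begin{equation}\label{problem}
\begin{aligned}
\min_{x_1,\dots,x_m}\ & f(x):=f_1(x_1)+\dots+f_m(x_m)\\
\textrm{s.t.}\ & r(x):=L_1x_1+\dots+L_mx_m-b=0,
\end{aligned}
\end{equation}
where $H$ and $H_i$ are real Hilbert spaces, $f_i:H_i\to(-\infty,+\infty]$ are proper, lower semicontinuous and convex, $L_i:H_i\to H$ are bounded linear operators, and $b\in H$. Only $f_1$ is assumed to be strongly convex, with constant $\mu>0$.

The natural way to treat the other blocks is to update them one after another. Given a starting point $(x_2,\dots,x_m)$, vectors $y,v\in H$ and a penalty parameter $\gamma>0$, the \emph{sweep with data $(y,v,\gamma)$} computes, for $i=2,\dots,m$,
\begin{equation}\label{sweep}
x_i^{+}\in\arg\min_{z}\Big\{f_i(z)-\langle v,L_iz\rangle+\frac{\gamma}{2}\Big\|y+\sum_{2\le j<i}L_jx_j^{+}+L_iz+\sum_{j>i}L_jx_j-b\Big\|^2\Big\}.
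\end{equation}
The direct $m$-block alternating minimization algorithm (AMA) then reads
\begin{equation}\label{AMA}
\left\{
\begin{aligned}
&x_1^{k}=\arg\min_{x_1}\{f_1(x_1)-\langle w^{k-1},L_1x_1\rangle\},\\
&(x_2^k,\dots,x_m^k)=\textrm{sweep from }(x_2^{k-1},\dots,x_m^{k-1})\textrm{ with data }(L_1x_1^k,w^{k-1},\gamma),\\
&w^{k}=w^{k-1}-\gamma r(x^k).
\end{aligned}
\right.
\end{equation}
For $0<\gamma<2\mu/\|L_1\|^2$, its convergence was proved by Tseng \cite{Tseng} for $m=2$ and by Davis and Yin \cite{DY} for $m=3$. Yang, Tang and Peng \cite{YTP} added relaxation and inertia to the three-block scheme. In their experiments on stable principal component pursuit, inertia brought no gain over relaxation. They also asked whether a scheme for (\ref{problem}) with arbitrary $m$ can be derived from generalized forward-backward splitting. Two problems lie behind their work: how to extend the AMA to many blocks, and how much inertia can do for it.

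If $f_1$ is the indicator function $\iota_{\{0\}}$, then (\ref{AMA}) is the direct extension of the alternating direction method of multipliers (ADMM) to $p=m-1$ blocks. Hence it may diverge for $m\geq4$, by the example of Chen et al. \cite{CHYY}. Xu and Wang \cite{XW} recently showed that divergence persists with an identity third block, and that no problem-independent multiplier step removes it. The known remedies are of two kinds. The first kind changes the sweep, by Gaussian back substitution \cite{HTY}, proximal Jacobi updates \cite{DLPY} or graph splitting \cite{CLL}. In this way the rate $O(1/N)$ can be reached. The second kind keeps the sweep and restricts the problem, for instance by requiring that all but two blocks be strongly convex \cite{CHY,LST,TY}, or that an error bound hold \cite{HL}. Without such conditions, Lin et al. \cite{LMZ} obtained the rate $O(N^{-1/2})$ by applying the direct ADMM to a perturbed problem.

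A similar gap appears for acceleration. If $f_1=\frac12\|\cdot\|^2$ and $L_1=I$, then (\ref{problem}) is a least squares problem with $p$ regularized components, and the sweep is a pass of cyclic block minimization, or, in dual terms, of Dykstra's algorithm. Repeating it gives the rate $O(1/N)$ on bounded level sets \cite{HWRL}. Chambolle and Pock \cite{CP} showed that for $p=2$ extrapolation between the passes gives $O(1/N^2)$. For more blocks, accelerated cyclic methods such as \cite{BT,LSD} use additional gradient steps or change the block updates.

The purpose of this paper is to determine what inertia can achieve when the sweep (\ref{sweep}) itself is left unchanged. Let $m\geq4$ and $p=m-1$, and assume that a saddle point exists and that the subproblems are solvable. Our contributions are as follows.

(i) We propose a direct $m$-block AMA whose multiplier is a fractional sum of order $2/p$ of the residuals. For $0<\gamma<\mu/\|L_1\|^2$, the objective values and the residuals converge, and the first block converges strongly (Theorem \ref{thm-conv}).

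(ii) The order $2/p$ cannot be increased (Theorem \ref{thm-sharp}). The classical multiplier update has order $1$, and $1\leq 2/p$ holds exactly for $p\le2$. This accounts for the special role of the two-block ADMM and of the three-block AMA.

(iii) If the initial level set lies within a bounded distance of the solution set, a restarted version attains the rate $N^{-1/2-1/p}$, given a bound on a multiplier. It attains $N^{-1-2/p}$ when $f_1$ has a Lipschitz gradient and $L_1=I$ (Theorem \ref{thm-upper}). No scheme that combines sweeps in a fixed order with extrapolation common to the swept blocks has a better worst-case rate (Theorem \ref{thm-lower}). For $m=4$, the optimal exponents are $5/6$ and $5/3$.

Several of our tools are known. Summing subgradient inequalities against a convolution kernel is the multiplier technique of Zames and Falb \cite{ZF}, which Lessard et al. \cite{LRP} brought into the analysis of algorithms. The curve in Example \ref{ex} bounds the numerical ranges of products of $p$ projections; see Swartworth et al. \cite{SNWKJ}. The use of conformal maps for multi-step linear iterations is classical \cite{NV}. The main new point is that the exponent suggested by these linear examples is attained for arbitrary nonsmooth convex blocks.

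Section 2 contains the auxiliary inequalities. In Section 3, we present the algorithm, prove its convergence and show that its order is sharp. Section 4 gives the matching upper and lower complexity bounds. We end with conclusions and two open questions.

\section{Preliminaries}

Throughout, $m\geq4$, $p=m-1$, $\beta=2/p$ and $\omega=e^{2\pi\mathrm{i}/p}$. The symbols $c_p$ and $C_p$ denote positive constants that depend only on $p$ and may change from line to line. Define $g_j$ by $(1-\zeta)^{-\beta}=\sum_{j\geq0}g_j\zeta^j$. Then $g_0=1$ and $g_j/g_{j-1}=(j-1+\beta)/j$, so $\{g_j\}$ is positive, decreasing and log-convex. For $K\ge1$ we have $\sum_{j<K}g_j=\prod_{l=1}^{K-1}(1+\beta/l)=Kg_K/\beta$. Since $(1+1/l)^\beta\le1+\beta/l\le e^{\beta/l}$, it follows that
\begin{equation}\label{binom}
K^\beta\leq\sum_{j<K}g_j\leq eK^\beta,\qquad g_K\geq\beta K^{\beta-1}.
\end{equation}

Our analysis rests on an inequality for the sector
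$$
\mathcal S=\{1-1/p+\rho e^{\mathrm{i}\varphi}:\ \rho\geq0,\ |\varphi|\leq\pi/p\}.
$$

\begin{lemma}\label{lem-sector}
Let $a\in\mathbb C$ and $h\geq0$ satisfy $a-h\in\mathcal S$. For any vectors $d_1,\dots,d_p$ in a complex Hilbert space,
$$
\re\sum_{i<j}\langle ad_i,d_j\rangle-\frac12\Big\|a\sum_i d_i\Big\|^2\leq-\frac h2\sum_i\|d_i\|^2 .
$$
\end{lemma}

\begin{proof}
First let $h=0$ and $a=|a|e^{\mathrm{i}\psi}$. Then $|\psi|<\pi/p$, and by continuity we may assume $\psi\neq0$. Put $s_n=d_1+\dots+d_n$ and $k_n=\sin((n-1)\psi)/(2\sin n\psi)$. We claim that
$$
\re\sum_{i<j\leq n}\langle e^{\mathrm{i}\psi}d_i,d_j\rangle\leq k_n\|s_n\|^2,\qquad n=1,\dots,p.
$$
This is trivial for $n=1$. For $n<p$ we have $\cos\psi-k_n=1/(4k_{n+1})>0$, and the induction step is
$$
k_n\|s_n\|^2+\re\langle e^{\mathrm{i}\psi}s_n,s_{n+1}-s_n\rangle
\leq-\frac{\|s_n\|^2}{4k_{n+1}}+\|s_n\|\|s_{n+1}\|\leq k_{n+1}\|s_{n+1}\|^2 .
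$$
It remains to show that $2k_p\leq|a|$, and by symmetry we may take $\psi>0$. Along a ray $z=1-1/p+\rho e^{\mathrm{i}\varphi}$ with $0\le\varphi\le\pi/p$, the derivative of $z^p-z^{p-1}$ with respect to $\rho$ is $p\rho e^{2\mathrm{i}\varphi}z^{p-2}$. Its argument lies in $[0,\pi]$. Hence $\operatorname{Im}(a^p-a^{p-1})\geq0$, that is, $|a|\sin p\psi\geq\sin((p-1)\psi)$, as required.

For general $h$, put $a'=a-h$. By the first case and the identity $2\re\sum_{i<j}\langle d_i,d_j\rangle=\|s_p\|^2-\sum_i\|d_i\|^2$,
$$
\re\sum_{i<j}\langle ad_i,d_j\rangle\leq\frac{|a'|^2+h}{2}\|s_p\|^2-\frac h2\sum_i\|d_i\|^2 .
$$
Finally, $|a'|^2+h\leq|a|^2$ because $\re a'\geq1/2$.
\end{proof}

We next transfer this inequality to finite sequences.

\begin{lemma}\label{lem-seq}
Let $a(\zeta)=\sum_{j\geq0}a_j\zeta^j$ have real coefficients, $a_0=1$, and radius of convergence larger than $1$. Let $h$ be a positive continuous function on the unit circle such that $a(\zeta)-h(\zeta)\in\mathcal S$ there. Let $\delta(\zeta)=\sum_{k\geq1}\delta_k\zeta^k$ have real, absolutely summable coefficients. For $e_i,d_i^k\in H$, $2\le i\le m$, $1\le k\le K$, set
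\begin{equation}\label{defQ}
t_i^k=\sum_{j=1}^k a_{k-j}d_i^j+\delta_ke_i,\qquad
Q^k=\sum_{2\leq i<j\leq m}\langle t_i^k,d_j^k\rangle-\frac12\Big\|\sum_{i=2}^m t_i^k\Big\|^2 .
\end{equation}
Then the following hold:

{\rm(i)} if all $e_i=0$ and $h$ is constant, then $\sum_{k=1}^KQ^k\leq-\frac h2\sum_{k=1}^K\sum_{i}\|d_i^k\|^2$;

{\rm(ii)} in general, $\displaystyle\sum_{k=1}^KQ^k\leq\frac{p^2}{4}\sum_i\|e_i\|^2\cdot\frac1{2\pi}\int_{|\zeta|=1}\frac{|\delta(\zeta)|^2}{h(\zeta)}\,|d\zeta|$.
\end{lemma}

\begin{proof}
Extend the sequences to $k>K$ as follows. Put $d_i^k=0$ for $i\geq3$, and choose $d_2^k$ recursively so that $\sum_it_i^k=0$, which is possible since $a_0=1$. Then $Q^k=0$ for $k>K$.

Denote generating functions by a hat. We have $\hat t_i=a\hat d_i+\delta e_i$, and $\sum_i\hat t_i$ is a polynomial. By the minimum principle, $\re a\geq1-1/p$ on the closed unit disc, so $1/a$ is bounded there. Hence all the extended sequences are square summable. By Parseval's identity in the complexification of $H$, the sum $\sum_{k\le K}Q^k$ is the mean over the unit circle of
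$$
\hat Q=\re\sum_{i<j}\langle\hat t_i,\hat d_j\rangle-\frac12\Big\|\sum_i\hat t_i\Big\|^2 .
$$
Now (i) follows from Lemma \ref{lem-sector}. For (ii), substitute $\hat d_j=(\hat t_j-\delta e_j)/a$ and apply Lemma \ref{lem-sector} to the vectors $\hat t_i/a$. This gives
$$
\hat Q\leq\sum_i\Big(-\frac h2\Big\|\frac{\hat t_i}{a}\Big\|^2+|\delta|\,\Big\|\frac{\hat t_i}{a}\Big\|\,\Big\|\sum_{j>i}e_j\Big\|\Big)
\leq\frac{|\delta|^2}{2h}\sum_i\Big\|\sum_{j>i}e_j\Big\|^2\leq\frac{p^2|\delta|^2}{4h}\sum_i\|e_i\|^2 .\qedhere
$$
\end{proof}

All our negative results use the following example.

\begin{example}\label{ex}
Let $\xi\in(0,1)$ and let $H=\mathbb C^2$, regarded as a real Hilbert space. For $j=1,\dots,p$, let $n_j=(\sqrt{1-\xi},\sqrt\xi\,\omega^{-j})$, let $P_j$ be the orthogonal projection onto $\mathbb Cn_j$, and let $L_{j+1}:\mathbb C\to\mathbb C^2$ be a linear isometry onto $\ker P_j$. Let $f_2=\dots=f_m=0$, and write $Lx=\sum_{i\geq2}L_ix_i$ and $T=P_p\cdots P_1$.

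In (\ref{sweep}), the update of block $j+1$ applies $P_j$ to the current value of $b-y+v/\gamma-Lx$. Therefore
\begin{equation}\label{exsweep}
Lx^+=Lx+(I-T)(b-y+v/\gamma-Lx).
\end{equation}
Moreover, $P_jn_{j-1}=(1-\xi+\xi\omega)n_j$ with $n_0=n_p$, and $LL^*=\sum_j(I-P_j)$. Hence
\begin{equation}\label{exeig}
Tn_p=\lambda(\xi)n_p,\qquad\lambda(\xi):=(1-\xi+\xi\omega)^p,\qquad LL^*=p\operatorname{diag}(\xi,1-\xi).
\end{equation}
\end{example}

The point $1-\xi+\xi\omega$ runs through one side of the regular polygon $\Pi=\operatorname{conv}\{1,\omega,\dots,\omega^{p-1}\}$. Let $\Psi$ be the conformal map of $\{|z|>1\}$ onto $\mathbb C\setminus\Pi$ with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Then $\Psi(\omega z)=\omega\Psi(z)$, and the exterior Schwarz--Christoffel formula \cite{DT} gives $\Psi'(z)=\Psi'(\infty)(1-z^{-p})^{\beta}$. Part (ii) of the next lemma goes back to Szeg\H{o} \cite{Szego}.

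\begin{lemma}\label{lem-poly}
{\rm(i)} For $|z|>1$, the distance from $\Psi(z)$ to $\Pi$ is at least $c_p\min\{|z|-1,1\}^{1+\beta}$.

{\rm(ii)} Every polynomial $q$ of degree at most $n$ satisfies $\max_\Pi|q'|\leq C_pn^{1+\beta}\max_\Pi|q|$.
\end{lemma}

\begin{proof}
(i) The preimage of a shortest segment from $\Psi(z)$ to $\Pi$ meets every circle of radius $\rho\in(1,|z|)$ about the origin. On that circle $|\Psi'|\geq\Psi'(\infty)(1-1/\rho)^\beta$. Integration over $\rho$ gives the bound.

(ii) Let $n\geq1$. By the maximum principle for $q(\Psi(z))/z^n$, we have $|q|\leq e\max_\Pi|q|$ on the curve $\Psi(\{|z|=1+1/n\})$, and hence inside it. Now use (i) and Cauchy's estimate.
\end{proof}

\section{Direct multi-block AMA with fractional inertia for the separable convex minimization problem}

In this section, we state the main algorithm and study its convergence. We use the following assumptions.

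(A1). The function $f_1$ is $\mu$-strongly convex for some $\mu>0$.

(A2). The Lagrange function $f(x)-\langle w,r(x)\rangle$ has a saddle point $(x^*,w^*)$, that is, $r(x^*)=0$ and $L_i^*w^*\in\partial f_i(x_i^*)$ for all $i$.

(A3). The subproblems in (\ref{sweep}) have minimizers. This holds, for example, if $L_2,\dots,L_m$ are bounded below.

We write $f^*=f(x^*)$, $r^k=r(x^k)$ and $G_u(x)=f(x)-f^*-\langle u,r(x)\rangle$ for $u\in H$. By (A1) and (A2),
\begin{equation}\label{gap}
G_{w^*}(x)\geq\frac\mu2\|x_1-x_1^*\|^2 .
\end{equation}

\begin{algorithm}[htb]
\caption{Direct multi-block AMA with fractional inertia}\label{algo1}
\begin{algorithmic}[1]
\REQUIRE $w^0\in H$, $x_i^0\in H_i$, $\gamma>0$ and $\tau\in(0,1/p)$. Set $a_0=1$ and $a_j=\tau g_j$ for $j\geq1$.\\
For $k=1,2,\dots$, compute
\STATE $x_1^k=\arg\min_{x_1}\{f_1(x_1)-\langle w^{k-1},L_1x_1\rangle\}$,
\STATE $v^k=w^0-\gamma\sum_{j=1}^{k-1}a_{k-j}r^j$,
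\STATE $(x_2^k,\dots,x_m^k)$ by the sweep from $(x_2^{k-1},\dots,x_m^{k-1})$ with data $(L_1x_1^k,v^k,\gamma)$,
\STATE $w^k=v^k-\gamma r^k$.
\ENSURE $x^k$ and $w^k$.
\end{algorithmic}
\end{algorithm}

With the weights $a_j\equiv1$, Algorithm \ref{algo1} would be (\ref{AMA}). Our weights have the generating function $a(\zeta)=1-\tau+\tau(1-\zeta)^{-\beta}$.

To see that Step 2 is an inertial step, recall Kaluza's theorem \cite{Kaluza}: if $\{a_j\}$ is positive and log-convex with $a_0=1$, then $1/a(\zeta)=1-\sum_{j\geq1}\kappa_j\zeta^j$ with $\kappa_j\geq0$. It applies here, and $\sum_j\kappa_j=1$ because $a(\zeta)\to\infty$ as $\zeta\uparrow1$. Thus the coefficients $\alpha_j=1-\kappa_1-\dots-\kappa_j$ of $1/((1-\zeta)a(\zeta))$ decrease to $0$. Steps 2 and 4 give $w^k-w^0=-\gamma\sum_{j=1}^ka_{k-j}r^j$. Inverting this convolution, we obtain
\begin{equation}\label{inverse}
-\gamma\sum_{l=1}^kr^l=\sum_{j=0}^{k-1}\alpha_j(w^{k-j}-w^0),
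\end{equation}
and therefore
\begin{equation}\label{inertia}
v^k=w^{k-1}-\sum_{j=1}^{k-1}\alpha_j(w^{k-j}-w^{k-j-1}).
\end{equation}
So the inertia is negative and involves the whole past.

We prove the basic estimate in a form that also serves in Section 4. Let $1=a_0\geq a_1\geq\dots\geq0$ and $0\leq\delta_k\leq a_{k-1}$ for $1\le k\le K$. Put $A_k=\sum_{j<k}a_j$ and $\Delta_k=\sum_{j=1}^k\delta_j$. For a sequence $\chi^0,\chi^1,\dots$ with a reference value $\chi^*$, define
\begin{align}
(\D\chi)^k&=\chi^k-\Big[\sum_{j=1}^{k-1}(a_{k-j-1}-a_{k-j})\chi^j+(a_{k-1}-\delta_k)\chi^0+\delta_k\chi^*\Big]\label{D1}\\
&=\sum_{j=1}^ka_{k-j}(\chi^j-\chi^{j-1})+\delta_k(\chi^0-\chi^*).\label{D2}
\end{align}
The bracket in (\ref{D1}) is a convex combination. Summing (\ref{D2}) gives
\begin{equation}\label{D3}
\sum_{l=1}^k(\D\chi)^l=\sum_{j=1}^ka_{k-j}\chi^j-(A_k-\Delta_k)\chi^0-\Delta_k\chi^*.
\end{equation}
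We apply $\D$ to functions of the iterates $x^k$, and the reference value is always the value at $x^*$. Terms with coefficient zero are omitted. Set
$$
d_i^k=L_i(x_i^k-x_i^{k-1}),\qquad e_i=L_i(x_i^0-x_i^*),\qquad t_i^k=L_i(\D x_i)^k .
$$
By (\ref{D2}), this agrees with (\ref{defQ}), which defines $Q^k$.

\begin{lemma}\label{lem-basic}
For $1\le k\le K$, suppose that $x_1^k\in\operatorname{dom}f_1$, that Steps 3 and 4 of Algorithm \ref{algo1} hold with some $v^k$, and that $w^k-w^{k-1}=-\gamma(\D r)^k$. Suppose also that $x^0\in\operatorname{dom}f$ or $\Delta_K=A_K$. Then, for every $u\in H$,
\begin{equation}\label{basic}
\sum_{k=1}^Ka_{K-k}G_u(x^k)+\frac{\|w^K-u\|^2}{2\gamma}\leq(A_K-\Delta_K)G_u(x^0)+\frac{\|w^0-u\|^2}{2\gamma}+\sum_{k=1}^K(\gamma Q^k+\varepsilon^k),
\end{equation}
where $\varepsilon^k=(\D f_1)^k-\langle w^{k-1},t_1^k\rangle+\frac\gamma2\|t_1^k\|^2$.
\end{lemma}

\begin{proof}
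For $i\geq2$, the optimality condition of (\ref{sweep}) is
\begin{equation}\label{opt}
L_i^*u_i^k\in\partial f_i(x_i^k),\qquad u_i^k:=w^k+\gamma\sum_{j>i}d_j^k .
\end{equation}
Averaging the subgradient inequalities with the weights in (\ref{D1}), we get $(\D f_i)^k\leq\langle u_i^k,t_i^k\rangle$. Let $S^k=\sum_{i\geq2}t_i^k$, so that $w^{k-1}-w^k=\gamma(t_1^k+S^k)$. Then
\begin{align*}
(\D G_u)^k\leq{}&\langle w^k-u,t_1^k+S^k\rangle+\gamma\langle t_1^k+S^k,t_1^k\rangle-\frac\gamma2\|t_1^k\|^2+\gamma\sum_{2\le i<j}\langle t_i^k,d_j^k\rangle+\varepsilon^k .
\end{align*}
The first term on the right equals
$$
\frac{\|w^{k-1}-u\|^2-\|w^k-u\|^2}{2\gamma}-\frac\gamma2\|t_1^k+S^k\|^2 .
$$
Since $-\frac12\|t+S\|^2+\langle t+S,t\rangle-\frac12\|t\|^2=-\frac12\|S\|^2$, it follows that
$$
(\D G_u)^k\leq\frac{\|w^{k-1}-u\|^2-\|w^k-u\|^2}{2\gamma}+\gamma Q^k+\varepsilon^k .
$$
Sum over $k$, and use (\ref{D3}) and $G_u(x^*)=0$.
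\end{proof}

\begin{theorem}\label{thm-conv}
Let (A1)--(A3) hold and let $\gamma\|L_1\|^2<\mu$. For any initial point, the sequences generated by Algorithm \ref{algo1} have the following properties:

{\rm(i)} $\{w^k\}$ is bounded, and $\sum_k\|L_i(x_i^k-x_i^{k-1})\|^2<\infty$ for every $i$;

{\rm(ii)} $\{\sum_iL_ix_i^k\}$ converges strongly to $b$;

{\rm(iii)} $f(x^k)\to f^*$, $\{x_1^k\}$ converges strongly to $x_1^*$, and every weak sequential cluster point of $\{x^k\}$ solves (\ref{problem});

{\rm(iv)} the averages $\bar x^K=A_K^{-1}\sum_{k=1}^Ka_{K-k}x^k$ satisfy
$$
|f(\bar x^K)-f^*|+\|r(\bar x^K)\|+\|\bar x_1^K-x_1^*\|^2=O(K^{-2/p}).
$$
\end{theorem}

\begin{proof}
Take $\delta_k=a_{k-1}$, so that $\Delta_k=A_k$. By (\ref{D3}), Steps 2 and 4 give $w^k-w^{k-1}=-\gamma(\D r)^k$, and Lemma \ref{lem-basic} applies.

Since $L_1^*w^{k-1}\in\partial f_1(x_1^k)$, strong convexity and Jensen's inequality yield
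$$
(\D f_1)^k\leq\langle w^{k-1},t_1^k\rangle-\frac\mu2\|(\D x_1)^k\|^2 .
$$
Hence $\varepsilon^k\leq-\mu'\|(\D x_1)^k\|^2$, where $\mu'=(\mu-\gamma\|L_1\|^2)/2>0$.

Put $\tilde d_i^1=d_i^1+e_i$ and $\tilde d_i^k=d_i^k$ for $k\geq2$. Then $t_i^k=\sum_{j=1}^ka_{k-j}\tilde d_i^j$. Let $h=1/p-\tau>0$. For $0<\varrho<1$ and $|\zeta|=1$ we have $a(\varrho\zeta)-h\in\mathcal S$, because $|\arg(1-\varrho\zeta)^{-\beta}|\le\beta\pi/2=\pi/p$. Apply Lemma \ref{lem-seq}(i) to the weights $a_j\varrho^j$ and the vectors $\tilde d_i^k$, and let $\varrho\uparrow1$ in the resulting finite sums. We obtain
$$
\sum_{k=1}^KQ^k\leq-\sum_{2\le i<j}\langle t_i^1,e_j\rangle-\frac h2\sum_{k=1}^K\sum_{i\geq2}\|\tilde d_i^k\|^2 .
$$
Therefore (\ref{basic}) with $u=w^*$ gives a constant $C$, independent of $K$, such that
\begin{equation}\label{energy}
\sum_{k=1}^Ka_{K-k}G_{w^*}(x^k)+\frac{\|w^K-w^*\|^2}{2\gamma}+\sum_{k=1}^K\Big(\mu'\|(\D x_1)^k\|^2+\frac{\gamma h}{2}\sum_{i\geq2}\|\tilde d_i^k\|^2\Big)\leq C .
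\end{equation}
All terms on the left are nonnegative, by (\ref{gap}).

(i) By (\ref{energy}), $\{w^k\}$ is bounded, and $\{t_1^k\}$ and $\{d_i^k\}$, $i\geq2$, are square summable. The sequence $\{\tilde d_1^k\}$ is the convolution of $\{t_1^k\}$ with the absolutely summable coefficients of $1/a$. So it is square summable as well.

(ii) Let $B=\sup_k\|w^k-w^0\|$, fix $n\geq1$, and put $\alpha_j=0$ for $j<0$. By (\ref{inverse}) and the monotonicity of $\{\alpha_j\}_{j\ge0}$, for $k>n$,
$$
\gamma\Big\|\sum_{l=k-n+1}^kr^l\Big\|\leq B\sum_{j\geq0}|\alpha_j-\alpha_{j-n}|\leq2B\sum_{j=0}^{n-1}\alpha_j .
$$
By (i), $r^k-r^{k-1}\to0$. Hence $\limsup_k\|r^k\|\leq\frac{2B}{\gamma n}\sum_{j=0}^{n-1}\alpha_j$, and the right side tends to $0$ as $n\to\infty$.

(iii) Put $u_1^k=w^{k-1}$. By (\ref{opt}) and (i), for $k\ge2$,
$$
G_{w^*}(x^k)-G_{w^*}(x^{k-1})\leq\sum_{i=1}^m\langle u_i^k-w^*,d_i^k\rangle\to0 .
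$$
Thus $G_{w^*}(x^{K-j})\geq G_{w^*}(x^K)-o(1)$ as $K\to\infty$, for each fixed $j$. By (\ref{energy}), $A_n\limsup_KG_{w^*}(x^K)\leq C$ for every $n$. Since $A_n\geq\tau n^\beta$ by (\ref{binom}), we get $G_{w^*}(x^k)\to0$. The assertions now follow from (ii), (\ref{gap}) and the weak lower semicontinuity of $f$.

(iv) We have $r(\bar x^K)=(w^0-w^K)/(\gamma A_K)$. By convexity and (\ref{energy}), $0\le G_{w^*}(\bar x^K)\leq C/A_K$. Together with (\ref{gap}) and $A_K\geq\tau K^\beta$, this proves (iv).
\end{proof}

\begin{remark}\label{rem-admm}
The function $f_1=\iota_{\{0\}}$ satisfies (A1) for every $\mu$. In this case Algorithm \ref{algo1} is the direct $p$-block ADMM with the inertial step (\ref{inertia}), and Theorem \ref{thm-conv} holds for every $\gamma>0$. None of the $p$ blocks has to be smooth or strongly convex.
\end{remark}

We now show that the order $2/p$ is the largest possible one.

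\begin{theorem}\label{thm-sharp}
Replace the weights of Algorithm \ref{algo1} by real numbers $a_0=1,a_1,a_2,\dots$ whose generating function $a(\zeta)$ converges near $0$ and extends meromorphically to the open unit disc. Suppose that $(1-\zeta)^{2/p}a(\zeta)$ is unbounded on $0\leq\zeta<1$. Then there is a problem with $H=\mathbb R^4$, satisfying (A1)--(A3) for every $\mu$, such that the iterates started from $x^0=0$, $w^0=0$ satisfy $\limsup_k\|r^k\|^{1/k}>1$ for every $\gamma>0$.
\end{theorem}

\begin{proof}
Take Example \ref{ex} with $f_1=\iota_{\{0\}}$, $L_1=I$ and $b=n_p$. By (\ref{exsweep}), $w^k=T(v^k-\gamma r^{k-1})$. By induction, $v^k$, $w^k$ and $r^k$ lie in $\mathbb Cn_p$. Hence $w^k=\lambda(w^k+\gamma r^k-\gamma r^{k-1})$ with $\lambda=\lambda(\xi)$. Since $w^k=-\gamma\sum_{j=1}^ka_{k-j}r^j$, the series $\hat r(\zeta)=\sum_{k\geq1}r^k\zeta^k$ satisfies
$$
a(\zeta)\big(1-\lambda F(\zeta)\big)\hat r(\zeta)=\lambda\zeta r^0,\qquad F(\zeta):=1-\frac{1-\zeta}{a(\zeta)} .
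$$
The function $F$ is meromorphic, $F(0)=0$, and $F$ is not constant by the hypothesis on $a$. Suppose that $F(\zeta_0)=1/\lambda(\xi)$ for some $|\zeta_0|<1$ and $\xi\in(0,1)$. Then $\zeta_0\neq0$ and $a(\zeta_0)$ is finite, since $\lambda(\xi)\neq1$. So $\hat r$ has radius of convergence at most $|\zeta_0|$, and the theorem follows.

Suppose that no such $\zeta_0$ and $\xi$ exist. The image of $F$ is open and connected. Hence it lies in the interior $\Omega$ of the Jordan curve $\{1/\lambda(\xi):0\le\xi\le1\}$. The function $\eta\mapsto\Psi(\eta^{-1/p})^{-p}$ is single valued and maps the unit disc conformally onto $\Omega$, fixing $0$. Let $0<\zeta<1$ and $|1-F(\zeta)|<1/2$. By the Schwarz lemma, $F(\zeta)=\Psi(z)^{-p}$ for some $z$ with
$$
|z|\geq\zeta^{-1/p}\geq1+(1-\zeta)/p .
$$
The point $\Psi(z)$ is within $C_p|1-F(\zeta)|$ of a $p$th root of unity, which belongs to $\Pi$. Lemma \ref{lem-poly}(i) gives $|1-F(\zeta)|\geq c_p(1-\zeta)^{1+\beta}$. After decreasing $c_p$, this also holds when $|1-F(\zeta)|\geq1/2$. Therefore $|a(\zeta)|\leq C_p(1-\zeta)^{-\beta}$ on $(0,1)$, a contradiction.
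\end{proof}

\begin{remark}
Theorem \ref{thm-sharp} applies to $a(\zeta)=1-\tau+\tau(1-\zeta)^{-\beta'}$ for all $\beta'>2/p$ and $\tau\neq0$. It also applies to every rational $a$ with a pole at $1$. This includes all nonzero constant multiplier steps, and all rules (\ref{inertia}) with finitely many nonzero coefficients $\alpha_j$ of either sign.
\end{remark}

\section{Optimal complexity of direct schemes}

In this section, the weights and the penalty parameter may depend on the number of iterations. We find the best rates that can then be reached. Let $X^*$ be the solution set of (\ref{problem}), and put
$$
\dist(x)^2=\inf_{x^*\in X^*}\sum_{i=2}^m\|L_i(x_i-x_i^*)\|^2,\qquad\theta=\frac1{8p^2}.
$$

\subsection{A restarted relaxed algorithm}

For a stage of length $K\geq2$, set $\varrho=1-1/K$ and
\begin{equation}\label{stagepar}
a_0=1,\qquad a_j=\frac{g_j\varrho^j}{p}\quad(j\geq1),\qquad\delta_k=\frac{2K^{\beta-2}}{p^2}\,k\varrho^{k-1}\quad(k\geq1).
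\end{equation}
The weights $a_j$ decrease. By (\ref{binom}) and $\varrho^{K-1}\geq1/e$,
\begin{equation}\label{stagebd}
\delta_k\leq\min\{a_{k-1},K^{\beta-1}\}\quad(k\leq K),\qquad\frac{K^\beta}{ep}\leq A_K\leq eK^\beta,\qquad\Delta_K\geq\frac{K^\beta}{ep^2}.
\end{equation}
In Algorithm \ref{algo2} the first block is relaxed, which permits large penalty parameters.

\begin{algorithm}[htb]
\caption{One stage of the relaxed multi-block AMA with fractional inertia}\label{algo2}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\operatorname{dom}f$, $w^0\in H$, $\gamma>0$, $K\geq2$, and the parameters (\ref{stagepar}).\\
For $k=1,\dots,K$, compute
\STATE $z^k=\arg\min_{x_1}\{f_1(x_1)-\langle w^{k-1},L_1x_1\rangle\}$,
\STATE $x_1^k=\sum_{j=1}^{k-1}(a_{k-j-1}-a_{k-j})x_1^j+(a_{k-1}-\delta_k)x_1^0+\delta_kz^k$,
\STATE $v^k=w^0-\gamma\sum_{j=1}^{k-1}a_{k-j}r^j+\gamma(A_k-\Delta_k)r^0$,
\STATE $(x_2^k,\dots,x_m^k)$ by the sweep from $(x_2^{k-1},\dots,x_m^{k-1})$ with data $(L_1x_1^k,v^k,\gamma)$,
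\STATE $w^k=v^k-\gamma r^k$.
\ENSURE $\bar x=A_K^{-1}\sum_{k=1}^Ka_{K-k}x^k$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem-stage}
Let (A1)--(A3) hold and let $\gamma K^{\beta-1}\|L_1\|^2\leq\mu$. Then $\theta_K:=\Delta_K/A_K\in[\theta,1]$, and for every $u\in H$ the output of Algorithm \ref{algo2} satisfies
\begin{equation}\label{stage}
G_u(\bar x)\leq(1-\theta_K)G_u(x^0)+\frac{2p\|w^0-u\|^2}{\gamma K^\beta}+\frac{5\gamma\dist(x^0)^2}{K}.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\theta_K$ follow from (\ref{stagebd}). Fix any $x^*\in X^*$ as the reference point. By (\ref{D3}), Steps 3 and 5 give $w^k-w^{k-1}=-\gamma(\D r)^k$, so Lemma \ref{lem-basic} applies.

Step 2 says that $(\D x_1)^k=\delta_k(z^k-x_1^*)$. By convexity of $f_1$ and Step 1,
$$
(\D f_1)^k\leq\delta_k\big(f_1(z^k)-f_1(x_1^*)\big)\leq\langle w^{k-1},t_1^k\rangle-\frac{\mu\delta_k}{2}\|z^k-x_1^*\|^2 .
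$$
Since $\gamma\delta_k\|L_1\|^2\leq\mu$, we get $\varepsilon^k\leq0$.

To bound $\sum_kQ^k$, let $|\zeta|=1$ and $s=1-\varrho\zeta$. Then $\re s\geq1/K$ and
$$
a(\zeta)=1-\frac1p+\frac{s^{-\beta}}{p},\qquad|\delta(\zeta)|=\frac{2K^{\beta-2}}{p^2|s|^2}.
$$
Put $\varphi=\pi/2-|\arg s|$. The angle between $s^{-\beta}$ and the nearer of the rays with argument $\pm\pi/p$ is $\beta\varphi$. Hence $a(\zeta)-h\in\mathcal S$ whenever
$$
0\le h\leq\frac{|s|^{-\beta}}{p}\,\frac{\sin\beta\varphi}{\sin(\beta\pi/2)} .
$$
By concavity of the sine, the last quotient is at least $2\varphi/\pi$. Also $\varphi\geq\sin\varphi=\re s/|s|\geq1/(K|s|)$. So we may take $h(\zeta)=2/(\pi pK|s|^{1+\beta})$. Using $|s|\geq1/K$, we find
$$
\frac{|\delta(\zeta)|^2}{h(\zeta)}=\frac{2\pi K^{2\beta-3}}{p^3}|s|^{\beta-3}\leq\frac{2\pi K^{\beta-2}}{p^3|s|^2}.
$$
The mean of $|s|^{-2}$ over the unit circle is $1/(1-\varrho^2)\leq K$. By Lemma \ref{lem-seq}(ii),
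$$
\sum_{k=1}^KQ^k\leq\frac{\pi K^{\beta-1}}{2p}\sum_{i\geq2}\|e_i\|^2 .
$$
Insert these bounds in (\ref{basic}), divide by $A_K\geq K^\beta/(ep)$, and use the convexity of $G_u$. Taking the infimum over $x^*\in X^*$ gives (\ref{stage}).
\end{proof}

The \emph{restarted algorithm} runs stages of lengths $K_n=\lceil K_0(1+\theta/8)^n\rceil$, $n=0,1,\dots$. Each stage starts from the current point. Its result becomes the new current point unless it has a larger error $E$. This comparison does not require $f^*$. We use two settings.

\emph{General setting.} Choose $M>0$ with $M\geq2\|w^*\|$, and let
$$
E(x)=f(x)-f^*+M\|r(x)\| .
$$
By (\ref{gap}), $|f(x)-f^*|\leq E(x)$ and $\|r(x)\|\leq2E(x)/M$. Choose $\gamma_0>0$ with $\gamma_0\|L_1\|^2\leq\mu$, and let $K_0=2$. A stage of length $K$ uses $w^0=0$ and $\gamma=\gamma_0K^{(1-\beta)/2}$.

\emph{Smooth setting.} Suppose that $L_1=I$ and that $f_1$ has an $\ell$-Lipschitz gradient. The initial point and the result of each stage are made feasible by resetting $x_1=b-\sum_{i\geq2}L_ix_i$. For feasible $x$, let $E(x)=f(x)-f^*$. Let $K_0=\lceil256p^3\ell/\mu\rceil$. A stage of length $K$ that starts from $x^0$ uses $w^0=\nabla f_1(x_1^0)$ and $\gamma=256p^3\ell K^{-\beta}$.

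\begin{theorem}\label{thm-upper}
Let (A1)--(A3) hold, and let $E_0<\infty$ be the error of the initial point. Suppose that $\dist(x)\leq R$ whenever $E(x)\leq E_0$. Let $x^{(N)}$ be the current point of the restarted algorithm after $N\geq1$ sweeps. Then the following hold:

{\rm(i)} in the general setting,
$$
E(x^{(N)})\leq C_p\,\frac{E_0+M^2/\gamma_0+\gamma_0R^2}{N^{1/2+1/p}};
$$

{\rm(ii)} in the smooth setting,
$$
E(x^{(N)})\leq C_p\,\frac{(\ell/\mu)^{1+2/p}E_0+\ell R^2}{N^{1+2/p}};
$$

{\rm(iii)} in the smooth setting, suppose also that $E(x)\geq\frac\sigma2\dist(x)^2$ whenever $E(x)\leq E_0$, for some $\sigma>0$. Then, with a suitable constant stage length, the error is reduced by a factor $\epsilon\in(0,1/2]$ within $C_p\big(\ell/\mu+(\ell/\sigma)^{p/(p+2)}\big)\log(1/\epsilon)$ sweeps.
\end{theorem}

\begin{proof}
In both settings the step size condition of Lemma \ref{lem-stage} holds for $K\geq K_0$. Every stage starts at a point $x^0$ with $E(x^0)\leq E_0$.

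In the general setting, take the supremum over $\|u\|\leq M$ in (\ref{stage}). This gives
\begin{equation}\label{rec1}
E(\bar x)\leq(1-\theta)E(x^0)+(2pM^2/\gamma_0+5\gamma_0R^2)K^{-(1+\beta)/2}.
\end{equation}

In the smooth setting, let $\tilde x$ be $\bar x$ with its first block reset, and take $u=\nabla f_1(\tilde x_1)$. Since $r(\bar x)=\bar x_1-\tilde x_1$, convexity gives $G_u(\bar x)\geq E(\tilde x)$. Also $G_u(x^0)=E(x^0)$. For every feasible $x$, (A2) and the smoothness of $f_1$ give
$$
E(x)\geq f_1(x_1)-f_1(x_1^*)-\langle w^*,x_1-x_1^*\rangle\geq\frac1{2\ell}\|\nabla f_1(x_1)-w^*\|^2 .
$$
Hence $\|w^0-u\|^2\leq4\ell(E(x^0)+E(\tilde x))$. By the choice of $\gamma$, the middle term of (\ref{stage}) is at most $\frac\theta4(E(x^0)+E(\tilde x))$. Rearranging, we obtain
\begin{equation}\label{rec2}
E(\tilde x)\leq(1-\theta/2)E(x^0)+C_p\,\ell\dist(x^0)^2K^{-1-\beta}.
\end{equation}

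(i), (ii) Let $E_n$ be the error after $n$ stages, and let $\vartheta=1+\theta/8$. By (\ref{rec1}) or (\ref{rec2}),
$$
E_{n+1}\leq(1-\theta/2)E_n+BK_n^{-\nu},
$$
where $(\nu,B)=((1+\beta)/2,\,2pM^2/\gamma_0+5\gamma_0R^2)$ or $(\nu,B)=(1+\beta,\,C_p\ell R^2)$. Since $\nu\leq2$, we have $\vartheta^\nu(1-\theta/2)\leq1-\theta/4$ and $\vartheta^\nu\le2$. By induction,
$$
\vartheta^{n\nu}E_n\leq E_0+8BK_0^{-\nu}/\theta .
$$
If exactly $n$ stages are complete after $N$ sweeps, then $N\leq K_0+\dots+K_n\leq C_pK_0\vartheta^n$. Thus $E_n\leq C_p(K_0^\nu E_0+B)N^{-\nu}$, which proves both bounds.

(iii) Take $K=\lceil C_p(\ell/\mu+(\ell/\sigma)^{1/(1+\beta)})\rceil$ with $C_p$ large enough. Then $K\geq K_0$, and the last term of (\ref{rec2}) is at most $\theta E(x^0)/4$. So each stage multiplies the error by at most $1-\theta/4$.
\end{proof}

\subsection{Lower bounds}

The following class allows any linear processing of whole iterates between the sweeps.

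\begin{definition}\label{def-direct}
A \emph{direct scheme} starts from the subspaces $X_0=\{0\}\subset H_2\times\dots\times H_m$ and $W_0=\operatorname{span}\{b\}\subset H$. Its $k$th iteration has three steps.

(a) Choose $w\in W_{k-1}$, compute $z^k=\arg\min\{f_1(x_1)-\langle w,L_1x_1\rangle\}$, and put $W'=W_{k-1}+\mathbb RL_1z^k$.

(b) Choose a starting point in $X_{k-1}$, vectors $y,v\in W'$ and $\gamma_k>0$. Compute $(x_2^k,\dots,x_m^k)$ by the sweep with data $(y,v,\gamma_k)$.

(c) Put $X_k=X_{k-1}+\mathbb R(x_2^k,\dots,x_m^k)$ and $W_k=W'+\mathbb R\sum_{i\geq2}L_ix_i^k$.

\noindent After $N$ iterations, the scheme outputs any $x$ with $(x_2,\dots,x_m)\in X_N$. All choices may depend on the problem in an arbitrary way.
\end{definition}

Thus relaxation, multi-step inertia, anchoring, restarts and Anderson-type acceleration between the sweeps are all allowed, together with varying penalties. When started from zero, Algorithms \ref{algo1} and \ref{algo2} are direct schemes. So is the restarted algorithm, in the general setting and in the smooth setting with $f_1=\frac12\|\cdot\|^2$.

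\begin{theorem}\label{thm-lower}
For every $N\geq1$ and $R>0$, there are finite-dimensional data $L_2,\dots,L_m,b$ such that, with $L_1=I$ and $f_2=\dots=f_m=0$, the following hold for the output $x$ of every direct scheme after $N$ iterations:

{\rm(i)} for $f_1=\iota_{\{0\}}$ and any $M>0$, in the general setting, $E_0\leq MR$ and $E(x)\geq c_pMR\,N^{-1/2-1/p}$;

{\rm(ii)} for $f_1=\frac12\|\cdot\|^2$, in the smooth setting, $E_0\leq R^2$ and $E(x)\geq E_0/4\geq c_pR^2N^{-1-2/p}$.

\noindent Here $E_0$ is the error at $x_2=\dots=x_m=0$. Both problems satisfy (A1)--(A3), and $\dist\leq R$ on $\{E\leq E_0\}$. The second problem also satisfies $E\geq\frac\sigma2\dist^2$ with some $\sigma\geq c_pN^{-1-2/p}$.
\end{theorem}

\begin{proof}
Let $n=\lceil C_pN^{1+\beta}\rceil\geq p$, with $C_p$ fixed below. For $l=1,\dots,n$, put $\xi_l=(l-\frac12)/n$ and $\lambda_l=\lambda(\xi_l)$. Let $q$ be a polynomial of degree at most $N$ with $q(1)=1$. The maximum of $|q(z^p)|$ on $\Pi$ is at least $1$ and is attained on the boundary. Every boundary point is within $1/n$ of a point $\omega^j(1-\xi_l+\xi_l\omega)$. By Lemma \ref{lem-poly}(ii), if $C_p$ is large enough, then $\max_l|q(\lambda_l)|\geq1/2$.

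The sum $\sum_l\pi_l|q(\lambda_l)|^2$ is convex in $q$ and linear in the probability vector $(\pi_l)$. By the minimax theorem, there is a probability vector such that
\begin{equation}\label{minimax}
\sum_{l=1}^n\pi_l|q(\lambda_l)|^2\geq\frac14\qquad\textrm{for all }q\textrm{ with }\deg q\leq N,\ q(1)=1 .
\end{equation}

Take the orthogonal sum of the copies of Example \ref{ex} with parameters $\xi_1,\dots,\xi_n$, and keep the notation $L$, $T$ for the sum. Put $\sigma=p/(2n)\leq1$, and let $b$ have the components $R\sqrt{\sigma\pi_l}\,n_p(\xi_l)$. Then $\|b\|=R\sqrt\sigma$. By (\ref{exeig}), $LL^*\succeq\sigma I$. So $Lx=b$ is solvable, both problems have a saddle point with $x_1^*=w^*=0$ and $f^*=0$, and
$$
\sigma\dist(x)^2\leq\|Lx-b\|^2 .
$$
Where it is finite, the error is $M\|Lx-b\|$ in (i) and $\frac12\|Lx-b\|^2$ in (ii). This proves the assertions on $E_0$, on the level sets and on the growth.

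Let $\mathcal K_k=\operatorname{span}\{b,Tb,\dots,T^{k-1}b\}$, with $\mathcal K_0=\{0\}$. In step (a) we have $z^k=0$ or $z^k=w$, so $W'=W_{k-1}$. By (\ref{exsweep}) and induction,
$$
LX_k\subset(I-T)\mathcal K_k,\qquad W_k\subset\mathcal K_{k+1}.
$$
Hence the output satisfies $b-Lx=q(T)b$, where $\deg q\leq N$ and $q(1)=1$. By (\ref{exeig}) and (\ref{minimax}),
$$
\|Lx-b\|\geq\frac{\|b\|}{2}\geq c_pR\,N^{-(1+\beta)/2}.
$$
This gives (i) and (ii).
\end{proof}

\begin{remark}
With $\gamma_0=M/R$ in the first problem, and $\ell=\mu=1$ in the second, Theorem \ref{thm-lower} matches Theorem \ref{thm-upper}(i) and (ii) up to factors that depend only on $p$. It also shows that the exponent $p/(p+2)$ in Theorem \ref{thm-upper}(iii) is optimal. In particular, for $m\geq4$ no direct scheme has the worst-case rates $O(1/N)$ and $O(1/N^2)$ that are available with two swept blocks. The lower bounds do not cover methods that change the order of the blocks or correct them individually, such as \cite{HTY,DLPY,LSD}.
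\end{remark}

\subsection{Stable principal component pursuit with more components}

Consider the model used in \cite{YTP}, with one more component $C$ for corrupted columns:
\begin{equation}\label{SPCP}
\min_{Z,Y,S,C}\ \frac12\|Z\|_F^2+\eta_1\|Y\|_*+\eta_2\|S\|_1+\eta_3\|C\|_{2,1}\qquad\textrm{s.t.}\quad Z+Y+S+C=b,
\end{equation}
where $\eta_1,\eta_2,\eta_3>0$. Here $p=3$ and $\ell=\mu=1$. A sweep consists of one singular value thresholding, one entrywise thresholding and one columnwise thresholding. Assumptions (A1)--(A3) hold, and the level sets are bounded. Theorem \ref{thm-conv} therefore applies for every $\gamma\in(0,1)$. By Theorem \ref{thm-upper}(ii), the restarted algorithm has objective error $O(N^{-5/3})$, compared with the bound $O(1/N)$ for cyclic block minimization \cite{HWRL}.

\section{Conclusions}

We studied the direct extension of the AMA to $m\geq4$ blocks, with $p=m-1$ swept blocks. Under (A1)--(A3), fractional inertia of order $2/p$ in the multiplier restores the convergence of the objective values, the residuals and the first block, and no higher order does. Under a level set condition, the optimal worst-case rates of direct schemes are $N^{-1/2-1/p}$ in general and $N^{-1-2/p}$ for a least squares first block. These rates count sweeps. Our algorithms also store and combine all residuals of the current stage, and we have not optimized the constants. Two questions remain open.

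\noindent\textbf{Question 1.} \textit{Do the multipliers of Algorithm \ref{algo1} converge weakly, and under which conditions does the whole sequence $\{x^k\}$ converge?}

\noindent\textbf{Question 2.} \textit{What are the optimal rates of direct schemes if the level set radius $R$ is replaced by the distance from the initial point to the solution set?}

\end{document}
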